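# COUPLED CANONICAL POLYADIC DECOMPOSITIONS OF LOW-RANK TENSORS: A SQUARE-ROOT LAW FOR THE COUPLED RANK WHEN THE SHARED MODE IS LARGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider complex third-order tensors of rank at most $t$ that share a mode of dimension $K$. The uniqueness conditions of Sørensen and De Lathauwer for their coupled canonical polyadic decomposition (CPD) cover at most $K+t$ terms. We ask how far any condition could go. We first show that the coupled rank is less than $\lceil 2\sqrt t\,\rceil(K+2^t)$, whatever the number of tensors and their other dimensions. One explicit common factor, built from identity and Hadamard matrices, works for all of them. For every $\varepsilon>0$ we also obtain the bound $O(Kt^{1/2+\varepsilon})$ once $K$ exceeds a power of $t$ that depends on $\varepsilon$. For $t=K$ we obtain $O(K^{1.81})$. Next, we show that for all $t$ and $K$ the coupled rank can exceed $K(\sqrt t-2)$, which for large $t$ is twice the bound given by counting parameters. For $1\ll t\ll K$ there are unique coupled CPDs with about $K\sqrt t/2$ terms. Finally, we extend the upper bound, as $K\to\infty$, to sums of $t$ block terms of fixed size.

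**Key words.** coupled decompositions, coupled rank, canonical polyadic decomposition, block term decomposition, uniqueness, Hadamard matrix

**AMS subject classifications.** 15A23, 15A69, 14N07

## 1. Introduction.

A coupled canonical polyadic decomposition (CPD) writes several tensors as sums of rank-1 terms with one factor matrix in common. It is a basic model in data fusion and array processing. Sørensen and De Lathauwer [15] defined the coupled rank as the least number of terms in such a decomposition. They gave conditions under which a given decomposition has this number of terms and is unique, and these can hold even when no individual CPD is unique. Algorithms were given in [16]. Uniqueness has since been studied for other patterns of coupling [3, 8, 10].

These results raise the question of how much larger than the individual ranks the coupled rank can be. Let $\rho(t,K)$ be the largest coupled rank of a finite collection of third-order tensors of rank at most $t$ with shared dimension $K$. The number of tensors and their other two dimensions are unrestricted. No uniqueness condition for the coupled CPD of such tensors can cover more than $\rho(t,K)$ terms. The conditions for third-order coupled CPD in [15] cover at most $K+t$ terms (subsection 2.2).

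Two bounds are elementary. Taking $t$ copies of the identity matrix as common factor gives $\rho(t,K)\le tK$. Since every $s\times s\times K$ tensor has rank at most $s^2$, counting parameters gives $\rho(s^2,K)\ge Ks^2/(2s-1)$. The maximal rank of a single tensor has a long history (see [4] and its references), but we know of no earlier study of $\rho(t,K)$.

One might expect the order $tK$, because each of the $t$ terms of a tensor has its own arbitrary vector in the shared mode. We show that for large $K$ the order is $K\sqrt t$. More precisely,

$$\sqrt t-2\;<\;\lim_{K\to\infty}\frac{\rho(t,K)}{K}\;\le\;\lceil 2\sqrt t\,\rceil . \tag{1.1}$$

Table 1 lists the results. We do not determine the constant in (1.1), nor the exponent in the case $t=K$.

TABLE 1. *Bounds for collections of tensors of rank at most $t$ with shared dimension $K$.*

| Result | Range | Statement |
|---|---|---|
| Thm. 3.2 | all $t,K$ | $\rho(t,K)<\lceil2\sqrt t\,\rceil(K+2^t)$ |
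| Thm. 3.4 | $K\ge t^{c(\varepsilon)}$ | $\rho(t,K)\le c'(\varepsilon)Kt^{1/2+\varepsilon}$ |
| Thm. 3.5 | $t=K$ | $\rho(K,K)=O(K^{1.81})$ |
| Thm. 4.3 | all $t,K$ | $\rho(t,K)\ge Kt/(\sqrt t+2)$ |
| Prop. 4.5 | $t=s^2\ge9$, $K\ge 2s$ | a unique coupled CPD with $s^2\lfloor K/(2s)\rfloor$ terms exists |

Our upper bounds split a tensor into two parts, each of which is simple in a different unfolding. The closest earlier work that we know is Hrubeš's subquadratic bound for sum-of-squares composition formulas [11]. It also rests on anticommuting matrices, and we borrow one of its devices in Theorem 3.5. Ranks defined through several unfoldings are studied in [12], and trade-offs between two unfoldings in [18]. A low unfolding rank is not enough for our purpose: the slices must lie in a space spanned by few matrices of rank 1.

Section 2 reviews the coupled CPD and gives two reductions. Section 3 contains the upper bounds. Section 4 contains the lower bounds and the example of uniqueness. Section 5 treats block terms, and section 6 concludes the paper.

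**1.1. Notation.** We work over $\mathbb C$ and write $\mathbf a$, $\mathbf A$, and $\mathcal A$ for vectors, matrices, and tensors. The outer, Kronecker, and Khatri–Rao products are $\circ$, $\otimes$, and $\odot$. Standard basis vectors are written $\mathbf e_i$, and $[n]=\{1,\dots,n\}$. A property is generic if it holds on a dense Zariski open set.

A tensor $\mathcal X\in\mathbb C^{I\times J\times K}$ has fibers $\mathbf x_{ij}\in\mathbb C^K$, horizontal slices $\mathbf X^{(i\cdot\cdot)}\in\mathbb C^{J\times K}$, and lateral slices $\mathbf X^{(\cdot j\cdot)}\in\mathbb C^{I\times K}$. For subspaces $\Phi\subseteq\mathbb C^{J\times K}$ and $\Psi\subseteq\mathbb C^{I\times K}$ we put

$$\mathsf H(\Phi)=\{\mathcal X:\mathbf X^{(i\cdot\cdot)}\in\Phi\ \ \forall i\},\qquad \mathsf L(\Psi)=\{\mathcal X:\mathbf X^{(\cdot j\cdot)}\in\Psi\ \ \forall j\}.$$

The space of $t\times t\times K$ tensors with diagonal frontal slices is

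$$\mathsf D_{t,K}=\Big\{\sum_{i=1}^t\mathbf e_i\circ\mathbf e_i\circ\mathbf g_i:\ \mathbf g_1,\dots,\mathbf g_t\in\mathbb C^K\Big\}.$$

## 2. Coupled canonical polyadic decomposition.

**2.1. Definitions.** We say that $\mathbf C=[\mathbf c_1,\dots,\mathbf c_R]\in\mathbb C^{K\times R}$ *carries* $\mathcal X$ if

$$\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r \tag{2.1}$$

for some vectors $\mathbf a_r,\mathbf b_r$, which may be zero. A coupled polyadic decomposition (PD) of $\mathcal X^{(n)}\in\mathbb C^{I_n\times J_n\times K}$, $n\in[N]$, consists of decompositions (2.1) with factor matrices $\mathbf A^{(n)},\mathbf B^{(n)}$ and the same $\mathbf C$. The coupled rank is the least possible $R$, and a coupled PD that attains it is a coupled CPD. The coupled CPD is unique if its rank-1 terms are determined up to one permutation common to all $n$.

We will repeatedly use the following observation. If $\Phi$ is spanned by matrices $\mathbf b_r\mathbf c_r^T$, then $\mathsf H(\Phi)$ consists of the tensors (2.1) with these $\mathbf b_r,\mathbf c_r$ and arbitrary $\mathbf a_r$. The analogous statement holds for $\mathsf L(\Psi)$. In particular, for fixed $\mathbf C$, the differential of the right-hand side of (2.1) with respect to $(\mathbf A,\mathbf B)$ has image

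$$\mathsf H(\Phi)+\mathsf L(\Psi),\qquad \Phi=\operatorname{span}\{\mathbf b_r\mathbf c_r^T\},\quad\Psi=\operatorname{span}\{\mathbf a_r\mathbf c_r^T\}. \tag{2.2}$$

**2.2. Range of the known uniqueness conditions.** Let $r_{\mathbf C}$ be the rank of $\mathbf C$, and let $C_m(\cdot)$ denote the $m$th compound matrix. Each sufficient condition in [15, subsections 4.3 and 4.4] either requires $r_{\mathbf C}=R$, so that $R\le K$, or requires one of the following.

(i) The matrix $\mathbf C$ has no zero column. For $m=R-r_{\mathbf C}+2$, the matrix obtained by stacking the matrices $C_m(\mathbf A^{(n)})\odot C_m(\mathbf B^{(n)})$ has full column rank [15, (4.8)].

(ii) For each $n$, possibly after exchanging $\mathbf A^{(n)}$ and $\mathbf B^{(n)}$, there is a set $S\subseteq[R]$ with $|S|\le r_{\mathbf C}$ and the following property. Let a tilde denote deletion of the columns in $S$, and let $\mathbf P$ project onto the orthogonal complement of $\{\mathbf c_r:r\in S\}$. Then $\widetilde{\mathbf B}^{(n)}$ has full column rank, and $[\mathbf P\widetilde{\mathbf C}\odot\widetilde{\mathbf A}^{(n)},\ \mathbf P\mathbf c_r\otimes\mathbf I]$ has a one-dimensional kernel for every $r\notin S$ [15, (4.15b), (4.15c)].

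PROPOSITION 2.1. *Consider an $R$-term coupled PD of tensors of rank at most $t$, where $t\ge1$ and $r_{\mathbf C}\ge2$. Condition* (i) *implies $R\le K+t-2$, and condition* (ii) *implies $R\le K+t$.*

*Proof.* Assume (i). Choose $\mathbf x$ such that $\mathbf d=\mathbf C^T\mathbf x$ has no zero entry. Since $m\le R$, the vector of products of $m$ distinct entries of $\mathbf d$ is nonzero. By the Cauchy–Binet formula, the stacked matrix maps this vector to the list of $m\times m$ minors of the matrices $\mathbf A^{(n)}\operatorname{diag}(\mathbf d)\mathbf B^{(n)T}$. Hence some linear combination of the frontal slices of some $\mathcal X^{(n)}$ has rank at least $m$. This gives $m\le t$.

Assume (ii), and fix $n$. We may suppose that $R-|S|\ge2$. For $r\notin S$, the kernel in question is spanned by $(\mathbf e_r,-\mathbf a_r^{(n)})$. A null vector of $\mathbf P\widetilde{\mathbf C}\odot\widetilde{\mathbf A}^{(n)}$ is therefore a multiple of $\mathbf e_r$ for two different $r$, so it is zero. Applying $\mathbf P$ to the third mode of $\mathcal X^{(n)}$ gives a tensor with unfolding $(\mathbf P\widetilde{\mathbf C}\odot\widetilde{\mathbf A}^{(n)})\widetilde{\mathbf B}^{(n)T}$. This matrix has rank $R-|S|$, so $R-|S|\le t$. ∎

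**2.3. Universal factors and generic collections.** We call $\mathbf C\in\mathbb C^{K\times R}$ *$t$-universal* if it carries every $I\times J\times K$ tensor of rank at most $t$, for all $I$ and $J$. Let $u(t,K)$ be the least number of columns of such a matrix. Clearly $\rho(t,K)\le u(t,K)\le tK$.

LEMMA 2.2. *A matrix is $t$-universal if and only if it carries every tensor in $\mathsf D_{t,K}$. The function $u$ is nondecreasing in both arguments, and both $u$ and $\rho$ are subadditive in $K$.*

*Proof.* A tensor of rank at most $t$ is obtained from a tensor in $\mathsf D_{t,K}$ by linear maps in the first two modes. Such maps do not change the third factor in (2.1). Monotonicity in $t$ is clear. For monotonicity in $K$, pad the tensors with zero slices and delete the corresponding rows of $\mathbf C$. For subadditivity, split the frontal slices into two groups and use a block diagonal common factor. ∎

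By subadditivity, the limit in (1.1) exists. The next lemma lets us pass from a whole variety of tensors to a finite collection.

LEMMA 2.3. *Let $V\subseteq\mathbb C^{I\times J\times K}$ be an irreducible variety and let $N>KR$. A generic point $(\mathcal X^{(1)},\dots,\mathcal X^{(N)})\in V^N$ has the following property. Every matrix with at most $R$ columns that carries all $\mathcal X^{(n)}$ carries all tensors in a dense open subset of $V$.*

*Proof.* By adding zero columns we may assume that the matrix has $R$ columns. The set of pairs $(\mathbf C,\mathcal X)\in\mathbb C^{K\times R}\times V$ such that $\mathbf C$ carries $\mathcal X$ is constructible. Let $V_{\mathbf C}$ be its fiber over $\mathbf C$. The matrices with $\dim V_{\mathbf C}<\dim V$ also form a constructible set. The tuples $(\mathbf C,\mathcal X^{(1)},\dots,\mathcal X^{(N)})$ with $\mathbf C$ in this set and all $\mathcal X^{(n)}\in V_{\mathbf C}$ form a set of dimension at most

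$$KR+N(\dim V-1)<N\dim V.$$

A generic point of $V^N$ lies outside its projection. For every remaining $\mathbf C$, the set $V_{\mathbf C}$ is constructible of full dimension, so it contains a dense open subset of $V$. ∎

## 3. Upper bounds for the coupled rank.

Subsection 3.1 presents the basic construction, which is efficient when $K$ is exponential in $t$. Subsections 3.2 and 3.3 adapt it to smaller $K$.

**3.1. A universal factor built from two bases.** Let $K=2^m$ and index the coordinates of $\mathbb C^K$ by $x\in\mathbb F_2^m$. The Hadamard matrix $\mathbf W$ has columns $\mathbf w_y=\sum_x(-1)^{x\cdot y}\mathbf e_x$. For $\gamma\in\mathbb F_2^m$, define the shift and modulation matrices by

$$\mathbf S_\gamma\mathbf e_x=\mathbf e_{x+\gamma},\qquad\mathbf M_\gamma\mathbf e_x=(-1)^{\gamma\cdot x}\mathbf e_x .$$

They are involutions, and they satisfy

$$\mathbf S_\gamma\mathbf w_y=(-1)^{\gamma\cdot y}\mathbf w_y,\qquad \mathbf M_{\gamma'}\mathbf S_\gamma=(-1)^{\gamma\cdot\gamma'}\mathbf S_\gamma\mathbf M_{\gamma'}. \tag{3.1}$$

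Fix $\gamma_1,\dots,\gamma_t\in\mathbb F_2^m$ and maps $\alpha:[t]\to[s_1]$ and $\beta:[t]\to[s_2]$. For $p\in[s_1]$, $q\in[s_2]$, and $x,y\in\mathbb F_2^m$, define vectors in $\mathbb C^t$ by

$$(\mathbf a_{py})_i=\delta_{\alpha(i),p}(-1)^{\gamma_i\cdot y},\qquad(\mathbf b_{qx})_j=\delta_{\beta(j),q}(-1)^{\gamma_j\cdot x}.$$

Put

$$\Phi_\beta=\operatorname{span}\{\mathbf b_{qx}\mathbf e_x^T\},\qquad\Psi_\alpha=\operatorname{span}\{\mathbf a_{py}\mathbf w_y^T\}. \tag{3.2}$$

Every tensor in $\mathsf H(\Phi_\beta)+\mathsf L(\Psi_\alpha)$ is carried by the matrix that consists of $s_2$ copies of $\mathbf I_K$ and $s_1$ copies of $\mathbf W$.

LEMMA 3.1. *Given any vectors $\mathbf z_{pq}\in\mathbb C^K$, $p\in[s_1]$, $q\in[s_2]$, define $\mathcal U,\mathcal V\in\mathbb C^{t\times t\times K}$ by their fibers*

$$\mathbf u_{ij}=\mathbf M_{\gamma_j}\mathbf S_{\gamma_i}\mathbf z_{\alpha(i)\beta(j)},\qquad \mathbf v_{ij}=\mathbf S_{\gamma_i}\mathbf M_{\gamma_j}\mathbf z_{\alpha(i)\beta(j)}.$$

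*Then $\mathcal U\in\mathsf H(\Phi_\beta)$ and $\mathcal V\in\mathsf L(\Psi_\alpha)$. The fiber $\mathbf u_{ij}-\mathbf v_{ij}$ is zero if $\gamma_i\cdot\gamma_j=0$ and equals $2\mathbf u_{ij}$ otherwise.*

*Proof.* The modulations are diagonal in the basis $\{\mathbf e_x\}$, and the shifts are diagonal in the orthogonal basis $\{\mathbf w_y\}$. Expanding in these bases gives

$$\mathbf U^{(i\cdot\cdot)}=\sum_{q,x}\big(\mathbf e_x^T\mathbf S_{\gamma_i}\mathbf z_{\alpha(i)q}\big)\,\mathbf b_{qx}\mathbf e_x^T,\qquad
\mathbf V^{(\cdot j\cdot)}=\frac1K\sum_{p,y}\big(\mathbf w_y^T\mathbf M_{\gamma_j}\mathbf z_{p\beta(j)}\big)\,\mathbf a_{py}\mathbf w_y^T .$$

The last assertion follows from (3.1). ∎

Thus $(s_1+s_2)K$ columns accommodate $s_1s_2$ arbitrary vectors. This is the origin of the square root.

THEOREM 3.2. *Let $K=2^t$ and $s_1s_2\ge t$. The matrix that consists of $s_2$ copies of $\mathbf I_K$ and $s_1$ copies of $\mathbf W$ is $t$-universal. Consequently, for all $t$ and $K$,*

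$$\rho(t,K)\le u(t,K)\le\lceil2\sqrt t\,\rceil\,2^t\lceil K/2^t\rceil<\lceil2\sqrt t\,\rceil(K+2^t).$$

*Proof.* Take $m=t$, and let $\gamma_1,\dots,\gamma_t$ be the standard basis of $\mathbb F_2^t$. Choose $\alpha,\beta$ such that $i\mapsto(\alpha(i),\beta(i))$ is injective. Given $\mathcal X=\sum_i\mathbf e_i\circ\mathbf e_i\circ\mathbf g_i$, put

$$\mathbf z_{\alpha(i)\beta(i)}=\tfrac12\mathbf S_{\gamma_i}\mathbf M_{\gamma_i}\mathbf g_i\quad(i\in[t]),\qquad \mathbf z_{pq}=\mathbf 0\ \text{ for all other }(p,q). \tag{3.3}$$

Since $\gamma_i\cdot\gamma_j=\delta_{ij}$, Lemma 3.1 gives $\mathcal U-\mathcal V=\mathcal X$. Hence

$$\mathsf D_{t,K}\subseteq\mathsf H(\Phi_\beta)+\mathsf L(\Psi_\alpha), \tag{3.4}$$

and the matrix is $t$-universal by Lemma 2.2.

For $s=\lceil2\sqrt t\,\rceil$ we may take $s_1=\lfloor s/2\rfloor$ and $s_2=\lceil s/2\rceil$, because $s_1s_2=\lfloor s^2/4\rfloor\ge t$. The bound for general $K$ follows from Lemma 2.2. ∎

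**3.2. Shared mode of polynomial size.** We reduce $K$ by taking Kronecker powers of a construction of fixed size. Each product in the expansion is handled through the cheaper of its two unfoldings, as in slice rank estimates for tensor powers [2].

LEMMA 3.3. *Suppose that*

$$\mathsf D_{t,K}\subseteq\sum_{l}\big(\mathsf H(\Phi_l)\cap\mathsf L(\Psi_l)\big),$$

*where $\Phi_l$ and $\Psi_l$ are spanned by $\varphi_l$ and $\psi_l$ matrices of rank 1, respectively. Then $u(t^n,K^n)\le\big(\sum_l\sqrt{\varphi_l\psi_l}\big)^n$ for all $n\ge1$.*

*Proof.* The space $\mathsf D_{t^n,K^n}$ is spanned by Kronecker products of $n$ tensors from $\mathsf D_{t,K}$. The slices of a Kronecker product are Kronecker products of slices. Therefore

$$\mathsf D_{t^n,K^n}\subseteq\sum_{l_1,\dots,l_n}\Big(\mathsf H(\Phi_{l_1}\otimes\dots\otimes\Phi_{l_n})\cap\mathsf L(\Psi_{l_1}\otimes\dots\otimes\Psi_{l_n})\Big).$$

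The two matrix spaces in a summand are spanned by $\prod_q\varphi_{l_q}$ and $\prod_q\psi_{l_q}$ matrices of rank 1. Using the shorter list, we obtain one matrix with at most $\prod_q\sqrt{\varphi_{l_q}\psi_{l_q}}$ columns that carries the entire summand. Concatenating these matrices proves the bound. ∎

To apply the lemma we need pieces for which the product $\varphi_l\psi_l$ is small. We obtain them by comparing the decompositions (3.4) for consecutive shapes $s_1\times s_2$.

THEOREM 3.4. *For every $\varepsilon>0$ there are constants $c,c'$ such that*

$$\rho(t,K)\le u(t,K)\le c'Kt^{1/2+\varepsilon}\qquad\text{whenever }K\ge t^c .$$

*Proof.* Choose an integer $a\ge1$ with $a\sqrt2\le2^{\varepsilon a}$, and put $t_0=2^a$ and $K_0=2^{t_0}$. Identify $[t_0]$ with the binary words of length $a$. For $0\le l\le a$, let $\alpha_l(i)$ consist of the first $l$ digits of $i$, and let $\beta_l(i)$ consist of the last $a-l$ digits.

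Let $\Phi_l$ and $\Psi_l$ be the corresponding spaces (3.2), with $\gamma_i$ as in Theorem 3.2. They are spanned by $2^{a-l}K_0$ and $2^lK_0$ matrices of rank 1. Each generator of $\Phi_{l+1}$ is a sum of two generators of $\Phi_l$, and each generator of $\Psi_l$ is a sum of two generators of $\Psi_{l+1}$. Thus

$$\mathbb C^{t_0\times K_0}=\Phi_0\supseteq\dots\supseteq\Phi_a,\qquad\Psi_0\subseteq\dots\subseteq\Psi_a=\mathbb C^{t_0\times K_0}.$$

Let $\mathcal X\in\mathsf D_{t_0,K_0}$. By (3.4), for every $l$ we can write $\mathcal X=\mathcal U_l-\mathcal V_l$ with $\mathcal U_l\in\mathsf H(\Phi_l)$ and $\mathcal V_l\in\mathsf L(\Psi_l)$. For $0\le l<a$ it follows that

$$\mathcal U_l-\mathcal U_{l+1}=\mathcal V_l-\mathcal V_{l+1}\in\mathsf E_l:=\mathsf H(\Phi_l)\cap\mathsf L(\Psi_{l+1}).$$

We also have $\mathcal V_0\in\mathsf E_0$ and $\mathcal U_a\in\mathsf E_{a-1}$. Hence

$$\mathcal X=-\mathcal V_0+\sum_{l=0}^{a-1}(\mathcal U_l-\mathcal U_{l+1})+\mathcal U_a\in\mathsf E_0+\dots+\mathsf E_{a-1}.$$

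For each $\mathsf E_l$, the product of the two numbers of generators is $2t_0K_0^2$. Lemma 3.3 gives

$$u(t_0^n,K_0^n)\le\big(a\sqrt{2t_0}\,K_0\big)^n\le K_0^n\,t_0^{n(1/2+\varepsilon)}.$$

Put $c=2t_0/a$. If $t<t_0$, then $u(t,K)\le t_0K$. Otherwise choose $n$ with $t_0^{n-1}<t\le t_0^n$. Then $t_0^n\le t_0t\le t^2$, so that $K_0^n=(t_0^n)^{t_0/a}\le t^c\le K$. By Lemma 2.2,

$$u(t,K)\le\lceil K/K_0^n\rceil\,u(t_0^n,K_0^n)\le2K(t_0t)^{1/2+\varepsilon}.\qquad∎$$

**3.3. The case $t=K$.** A generic $K\times K\times K$ tensor has rank of order $K^2$. The next theorem shows that coupling tensors of rank at most $K$ cannot reach this order.

We apply Lemma 3.1 with $m$ much smaller than $t$. This leaves unwanted fibers off the diagonal, and we remove them with two known devices. One is the low-rank matrix that Hrubeš [11] used to suppress pairs with the wrong commutation sign. The other is a set without arithmetic progressions, used as in fast matrix multiplication [7].

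THEOREM 3.5. *We have $\rho(K,K)\le u(K,K)=O(K^{1.81})$.*

*Proof.* By monotonicity we may assume that $K=2^m$ with $m$ large. By Behrend's theorem [1], $[s]$ contains a set $\Lambda$ of size $s^{1-o(1)}$ with no nonconstant three-term arithmetic progression. We can therefore choose $s=K^{1/2+o(1)}$ such that $t:=s|\Lambda|\ge K$. Enumerate the set

$$\Gamma=\{(p,q)\in[2s]\times[s]:p-q\in\Lambda\}$$

as $(\alpha(i),\beta(i))$, $i\in[t]$. We claim that

$$\alpha(i)+\beta(i)=\alpha(j)+\beta(j)\ \text{ and }\ (\alpha(i),\beta(j))\in\Gamma\quad\Longrightarrow\quad i=j. \tag{3.5}$$

Indeed, the first equality makes $\alpha(i)-\beta(j)$ the mean of $\alpha(i)-\beta(i)$ and $\alpha(j)-\beta(j)$. All three numbers lie in $\Lambda$, so they coincide, and hence $i=j$.

Let $h$ be the binary entropy function, so that $h(1/9)>0.503$ and $h(1/18)<0.3096$. Let $k$ be the largest odd integer not exceeding $m/9$. For large $m$ we have $\binom mk=K^{h(1/9)+o(1)}\ge3s$. We can thus assign distinct $k$-element subsets of $[m]$ to the integers in $[3s]$. Let $E_i$ be the subset assigned to $\alpha(i)+\beta(i)$, and let $\gamma_i\in\mathbb F_2^m$ be its indicator vector. Define $\boldsymbol\Theta\in\mathbb C^{t\times t}$ by

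$$\theta_{ij}=\prod_{l=1,3,\dots,k-2}\frac{|E_i\cap E_j|-l}{k-l}.$$

Each row is given by a polynomial of degree at most $(k-1)/2\le m/18$ in the zero-one indicator vector of $E_j$. Counting multilinear monomials gives

$$\operatorname{rank}\boldsymbol\Theta\le\sum_{l\le m/18}\binom ml\le K^{h(1/18)}.$$

Given $\mathcal X=\sum_i\mathbf e_i\circ\mathbf e_i\circ\mathbf g_i$, define $\mathbf z_{pq}$ by (3.3) and apply Lemma 3.1. We claim that

$$\theta_{ij}(\mathbf u_{ij}-\mathbf v_{ij})=\delta_{ij}\mathbf g_i .$$

For $i=j$ this holds because $k$ is odd and $\theta_{ii}=1$. For $i\ne j$ there are three cases.

- If $|E_i\cap E_j|$ is even, then $\mathbf u_{ij}=\mathbf v_{ij}$.
- If $|E_i\cap E_j|$ is odd and less than $k$, then $\theta_{ij}=0$.
- If $E_i=E_j$, then $\mathbf z_{\alpha(i)\beta(j)}=\mathbf 0$ by (3.5).

The tensor $\mathcal U-\mathcal V$ is carried by a fixed matrix with $3sK$ columns. Multiplying all frontal slices entrywise by one matrix of rank 1 preserves the third factor in (2.1). Hence $\operatorname{rank}\boldsymbol\Theta$ copies of the fixed matrix carry $\mathcal X$. We conclude that

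$$u(K,K)\le u(t,K)\le3sK^{1+h(1/18)}\le K^{1.8096+o(1)}.\qquad∎$$

## 4. Lower bounds for the coupled rank and for the range of uniqueness.

Subsection 4.1 shows that the dimensions in (3.4) are nearly the smallest possible. Subsection 4.2 deduces the lower bound in (1.1). Subsection 4.3 shows that the order $K\sqrt t$ is also attained by unique decompositions.

**4.1. An inequality for spaces of slices.** We first normalize the shared mode. The next lemma is an instance of the Kempf–Ness theorem in the form given by King [13, 14]. Forster [9] used a similar normalization to prove rank bounds. We include a direct proof.

LEMMA 4.1. *Let $\Phi,\Psi\subseteq\mathbb C^{t\times k}$ be subspaces with $\dim\Phi+\dim\Psi=\sigma k$. Assume that*

$$\dim(\Phi\mathbf Q)+\dim(\Psi\mathbf Q)>\sigma q \tag{4.1}$$

*for every $\mathbf Q\in\mathbb C^{k\times q}$ of full column rank with $0<q<k$. Then, after right multiplication of both spaces by one nonsingular matrix, they have orthonormal bases $\{\mathbf F_l\}$ and $\{\mathbf G_l\}$ with*

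$$\sum_l\mathbf F_l^H\mathbf F_l+\sum_l\mathbf G_l^H\mathbf G_l=\sigma\mathbf I_k. \tag{4.2}$$

*Proof.* Start with arbitrary bases. For positive definite $\mathbf Z$ with $\det\mathbf Z=1$, put

$$f(\mathbf Z)=\det\big[\operatorname{tr}(\mathbf F_l\mathbf Z\mathbf F_{l'}^H)\big]_{l,l'}\cdot\det\big[\operatorname{tr}(\mathbf G_l\mathbf Z\mathbf G_{l'}^H)\big]_{l,l'} .$$

We show that $f$ attains its minimum. It suffices to exclude a sequence on which $f$ is bounded while the condition number tends to infinity. Write the members of such a sequence as $\mathbf Z=\mathbf U\operatorname{diag}(\lambda_1,\dots,\lambda_k)\mathbf U^H$, with $\mathbf U$ unitary and $\lambda_1\ge\dots\ge\lambda_k$. After passing to a subsequence, $\mathbf U$ converges to some $\mathbf U_*$.

By the Cauchy–Binet formula, the first determinant equals

$$\sum_E|\Delta_E(\mathbf U)|^2\prod_{(i,q)\in E}\lambda_q .$$

Here $E$ runs over the subsets of $[t]\times[k]$ of size $\dim\Phi$, and $\Delta_E(\mathbf U)$ is the determinant with entries $(\mathbf F_l\mathbf U)_{iq}$, $(i,q)\in E$.

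Let $\mathbf Q_q$ consist of the first $q$ columns of $\mathbf U_*$. Select linearly independent coordinates on $\Phi\mathbf U_*$ one column at a time. This gives a set $E$ with $\Delta_E(\mathbf U_*)\ne0$ that has exactly $\dim(\Phi\mathbf Q_q)$ elements in the first $q$ columns, for every $q$. Do the same for $\Psi$, and put

$$d_q=\dim(\Phi\mathbf Q_q)+\dim(\Psi\mathbf Q_q)-\sigma q.$$

Then $d_0=d_k=0$, and $d_q>0$ for $0<q<k$ by (4.1). Since $\prod_q\lambda_q=1$, there is a $\delta>0$ such that, far enough along the sequence,

$$f(\mathbf Z)\ge\delta\prod_{q=1}^k\lambda_q^{d_q-d_{q-1}}=\delta\prod_{q=1}^{k-1}(\lambda_q/\lambda_{q+1})^{d_q}.$$

The right-hand side tends to infinity, which is a contradiction.

Multiply both spaces by the square root of a minimizer. Then choose orthonormal bases, which changes $f$ only by a constant factor. The minimum is now attained at $\mathbf I_k$. Differentiating $\log f(e^{x\mathbf Y})$ at $x=0$ shows that the left-hand side of (4.2) is orthogonal to every traceless Hermitian $\mathbf Y$. It is therefore a multiple of $\mathbf I_k$, and its trace is $\sigma k$. ∎

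PROPOSITION 4.2. *If $\Phi,\Psi\subseteq\mathbb C^{t\times K}$ are subspaces with $\mathsf D_{t,K}\subseteq\mathsf H(\Phi)+\mathsf L(\Psi)$, then*

$$\dim\Phi+\dim\Psi\ge\frac{2Kt}{\sqrt t+2}.$$

*Proof.* Among all matrices $\mathbf Q\in\mathbb C^{K\times k}$ of full column rank with $1\le k\le K$, choose one that minimizes

$$\sigma=\frac{\dim(\Phi\mathbf Q)+\dim(\Psi\mathbf Q)}{k},$$

and subject to this has the least $k$. It suffices to prove that $\sigma\ge2t/(\sqrt t+2)$.

Right multiplication of the slices by $\mathbf Q$ maps $\mathsf D_{t,K}$ onto $\mathsf D_{t,k}$. We may therefore replace $\Phi,\Psi,K$ by $\Phi\mathbf Q,\Psi\mathbf Q,k$. Now (4.1) holds by the choice of $\mathbf Q$. The transformation in Lemma 4.1 also preserves the hypothesis, so we may assume (4.2).

An orthonormal basis of $\mathsf H(\Phi)$ is obtained by placing $\mathbf F_l$ in horizontal slice $i$ and zeros elsewhere, for all $i$ and $l$. Let $\mathbf E_1$ have these vectorized tensors as its columns. Define $\mathbf E_2$ in the same way by placing $\mathbf G_{l'}$ in lateral slice $j$. Up to conjugation, the entries of $\mathbf N=\mathbf E_1^H\mathbf E_2$ are the numbers $(\mathbf F_l\mathbf G_{l'}^H)_{ji}$. With $\mathbf Y=\sum_l\mathbf F_l^H\mathbf F_l$, equation (4.2) gives

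$$\|\mathbf N\|_F^2=\sum_{l,l'}\|\mathbf F_l\mathbf G_{l'}^H\|_F^2=\operatorname{tr}\big(\mathbf Y(\sigma\mathbf I_k-\mathbf Y)\big)\le\frac{\sigma^2k}{4}.$$

Let $\mu_1,\mu_2,\dots$ be the positive eigenvalues of $\mathbf P=\mathbf E_1\mathbf E_1^H+\mathbf E_2\mathbf E_2^H$, with orthonormal eigenvectors $\mathbf v_1,\mathbf v_2,\dots$. The $\mu_r$ are also the positive eigenvalues of the Gram matrix

$$\begin{bmatrix}\mathbf I&\mathbf N\\\mathbf N^H&\mathbf I\end{bmatrix}.$$

Hence the numbers $1-\mu_r$ with $\mu_r<1$ are among the singular values of $\mathbf N$, counted with multiplicity. It follows that

$$\sum_{\mu_r<1}(1-\mu_r)^2\le\frac{\sigma^2k}4. \tag{4.3}$$

Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathsf D_{t,k}$, and put $\pi_r=\|\boldsymbol\Pi\mathbf v_r\|^2\in[0,1]$. By hypothesis, the range of $\mathbf P$ contains $\mathsf D_{t,k}$. Hence $\sum_r\pi_r=tk$.

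When $\boldsymbol\Pi$ is applied to the tensor with $\mathbf F_l$ in slice $i$, only row $i$ of $\mathbf F_l$ survives. Thus $\|\boldsymbol\Pi\mathbf E_1\|_F^2=\dim\Phi$, and likewise $\|\boldsymbol\Pi\mathbf E_2\|_F^2=\dim\Psi$. This gives $\sum_r\pi_r\mu_r=\operatorname{tr}(\boldsymbol\Pi\mathbf P)=\sigma k$.

By the Cauchy–Schwarz inequality, the bound $\pi_r^2\le\pi_r$, and (4.3),

$$(t-\sigma)k=\sum_r\pi_r(1-\mu_r)\le\sum_{\mu_r<1}\pi_r(1-\mu_r)\le\sqrt{tk}\cdot\frac{\sigma\sqrt k}{2}.$$

Therefore $t\le\sigma(1+\sqrt t/2)$, as required. ∎

**4.2. Collections of large coupled rank.**

THEOREM 4.3. *Let $t,K\ge1$ and $N>tK^2$. For generic vectors $\mathbf g_i^{(n)}\in\mathbb C^K$, the tensors*

$$\mathcal X^{(n)}=\sum_{i=1}^t\mathbf e_i\circ\mathbf e_i\circ\mathbf g_i^{(n)},\qquad n\in[N],$$

*have coupled rank at least $Kt/(\sqrt t+2)$. In particular, $\rho(t,K)>K(\sqrt t-2)$.*

*Proof.* Let $R\le tK$ be the coupled rank, and let $\mathbf C$ be the common factor of a coupled CPD. By Lemma 2.3, $\mathbf C$ carries a dense subset of $\mathsf D_{t,K}$.

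Consider the variety of pairs $(\mathbf A,\mathbf B)$ for which the sum (2.1) lies in $\mathsf D_{t,K}$. One of its irreducible components maps dominantly to $\mathsf D_{t,K}$. By generic smoothness, the differential at some smooth point of this component maps the tangent space onto $\mathsf D_{t,K}$. At that point the space (2.2) contains $\mathsf D_{t,K}$. Since $\dim\Phi\le R$ and $\dim\Psi\le R$, Proposition 4.2 gives $2R\ge2Kt/(\sqrt t+2)$.

Finally, $t/(\sqrt t+2)=\sqrt t-2+4/(\sqrt t+2)$. ∎

Theorems 3.2 and 4.3 prove (1.1). The factor 2 between them arises because one term may contribute to both $\Phi$ and $\Psi$. If this is excluded, then the construction of subsection 3.1 has the optimal leading constant.

COROLLARY 4.4. *Suppose that all tensors in $\mathsf D_{t,K}$ have decompositions* (2.1) *with the same $\mathbf C$ and that, for each $r$, one of the vectors $\mathbf a_r,\mathbf b_r$ is also the same for all tensors. Then $R>(2\sqrt t-4)K$. If $2^t$ divides $K$, then such decompositions exist with $R=\lceil2\sqrt t\,\rceil K$.*

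*Proof.* Let $\Phi$ be spanned by the matrices $\mathbf b_r\mathbf c_r^T$ with fixed $\mathbf b_r$. Let $\Psi$ be spanned by the matrices $\mathbf a_r\mathbf c_r^T$ for the remaining $r$. Then $\dim\Phi+\dim\Psi\le R$, and Proposition 4.2 applies. For the last statement, apply (3.4) to each group of $2^t$ frontal slices. ∎

**4.3. Unique coupled CPDs with many terms.** Theorem 4.3 does not assert uniqueness. For completeness, we show that uniqueness is possible at about half that rank. The argument is the standard tangent space method (see [6]), with a specialization to coordinate vectors as in [5].

We use the following known fact ([17]; see [15, Theorem 2.3]). If $R\le(s-1)(K-1)$ and the vectors $\mathbf b_r\in\mathbb C^s$ and $\mathbf c_r\in\mathbb C^K$ are generic, then every linear combination of $\mathbf b_1\mathbf c_1^T,\dots,\mathbf b_R\mathbf c_R^T$ with at least two nonzero coefficients has rank at least 2.

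PROPOSITION 4.5. *Let $s\ge3$, $K\ge2s$, $R=s^2\lfloor K/(2s)\rfloor$, and $N>KR$. There are $N$ tensors of size $s\times s\times K$, and hence of rank at most $s^2$, whose coupled rank is $R$ and whose coupled CPD is unique.*

*Proof.* Put $m=\lfloor K/(2s)\rfloor$. Let $\Sigma=\mathsf H(\Phi)+\mathsf L(\Psi)$ be the space (2.2), and let

$$\Phi'=\{\mathbf F\in\mathbb C^{s\times K}:\mathsf H(\operatorname{span}\{\mathbf F\})\subseteq\Sigma\}\supseteq\Phi .$$

We first show that generic $(\mathbf A,\mathbf B,\mathbf C)$ have three properties.

(a) The matrices $\mathbf b_r\mathbf c_r^T$ are linearly independent, and their multiples are the only matrices of rank at most 1 in $\Phi$.

(b) The dimension of $\Sigma$ has its largest possible value $R(2s-1)$.

(c) $\Phi'=\Phi$.

Property (a) follows from the fact above, since $R\le sK/2\le(s-1)(K-1)$.

For (b) and (c), keep $\mathbf C$ generic and specialize $\mathbf A$ and $\mathbf B$. Assign $m$ indices $r$ to each cell $(i,j)\in[s]^2$, and put $\mathbf a_r=\mathbf e_i$ and $\mathbf b_r=\mathbf e_j$ for these indices. Let $U_{ij}$ be the span of the $(2s-1)m$ vectors $\mathbf c_r$ assigned to row $i$ or to column $j$. Then $\Sigma$ consists of the tensors with $\mathbf x_{ij}\in U_{ij}$ for all $i,j$. This proves (b) at the special point, and hence generically.

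At the special point, $\mathbf F\in\Phi'$ if and only if row $j$ of $\mathbf F$ lies in $\bigcap_iU_{ij}$ for every $j$. Fix $j$ and factor out the span of the $sm$ vectors assigned to column $j$. The spaces $U_{1j},\dots,U_{sj}$ become independently generic subspaces of codimension $K-(2s-1)m$ in a space of dimension $K-sm$. Their intersection is zero, because $K\ge2sm$ is equivalent to

$$s\big(K-(2s-1)m\big)\ge K-sm.$$

Thus $\dim\Phi'=s\cdot sm=R$ at the special point. On the open set where (b) holds, $\dim\Phi'$ is upper semicontinuous. Together with (a), this proves (c).

Fix a generic $\mathbf C$, and let $V$ be the closure of the set of $s\times s\times K$ tensors that it carries. It is irreducible, and by (b) its dimension is $R(2s-1)$. Choose $\mathcal X^{(1)},\dots,\mathcal X^{(N)}$ generically in $V$. Each is a smooth point of $V$ and has a decomposition that satisfies (a)–(c). The associated space $\Sigma$ is then the tangent space of $V$ at that point.

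Suppose that a matrix $\widehat{\mathbf C}$ with $\widehat R\le R$ columns carries all $\mathcal X^{(n)}$. The corresponding variety $\widehat V$ is irreducible of dimension at most $\widehat R(2s-1)$, and it contains $V$ by Lemma 2.3. Hence $\widehat R=R$ and $\widehat V=V$.

Fix $n$, and let $\mathcal X^{(n)}=\sum_r\widehat{\mathbf a}_r\circ\widehat{\mathbf b}_r\circ\widehat{\mathbf c}_r$. Varying $\widehat{\mathbf a}_r$ keeps the sum in $V$, so $\widehat{\mathbf b}_r\widehat{\mathbf c}_r^T\in\Phi'$. By (a) and (c), this matrix is a multiple of some $\mathbf b_q\mathbf c_q^T$. By linear independence, the new terms associated with $q$ add up to the nonzero term $\mathbf a_q\circ\mathbf b_q\circ\mathbf c_q$. Both decompositions have $R$ terms, so they agree up to a permutation. The columns of $\mathbf C$ are pairwise noncollinear, so this permutation is determined by $\widehat{\mathbf C}$ and is the same for all $n$. ∎

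## 5. Extension to block terms.

A sum of $t$ terms of multilinear rank $(L,L,1)$ has rank at most $tL$. For such tensors, Theorem 3.2 gives a coupled rank of at most about $2K\sqrt{tL}$ when $K$ is large. We now show that the dependence on $L$ can be removed from the leading term. We replace (3.1) by the product rule for derivatives, in which the commutator is the same for every index.

THEOREM 5.1. *Fix $t$ and $\ell$. As $K\to\infty$, there is a matrix with $K$ rows and at most $(\lceil2\sqrt t\,\rceil+o(1))K$ columns that carries every tensor of the form*

$$\mathcal X=\sum_{r=1}^t\big(\mathbf A_r\mathbf B_r^T\big)\circ\mathbf g_r,\qquad\mathbf A_r\in\mathbb C^{I\times L_r},\quad\mathbf B_r\in\mathbb C^{J\times L_r},\quad\sum_{r=1}^tL_r\le\ell, \tag{5.1}$$

*for all $I$ and $J$.*

*Proof.* Let $P_d$ be the space of polynomials of degree at most $d$ in $x_1,\dots,x_\ell$. Its dimension is $N_d=\binom{d+\ell}{\ell}$. Choose the least $d$ with $N_d\ge K$. As $K\to\infty$ we have $N_{d+1}/N_{d-1}\to1$, so both $N_d$ and $N_{d+1}$ equal $(1+o(1))K$. By padding with zero slices, we may identify the third mode with $P_d$.

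Choose a set $\Xi\subset\mathbb C^\ell$ of $N_d$ points at which interpolation in $P_d$ is uniquely solvable. Let $\lambda_\xi$, $\xi\in\Xi$, be the Lagrange polynomials. Choose a set $\Xi'$ of $N_{d+1}$ points in the same way for $P_{d+1}$. The polynomials $f_\eta=(1+\eta^Tx)^{d+1}$, $\eta\in\Xi'$, form a basis of $P_{d+1}$, because their coefficient matrix is the interpolation matrix scaled by multinomial coefficients. Let $\kappa_\eta$ be the coordinate functionals of this basis. Put $h_\eta=(d+1)(1+\eta^Tx)^d\in P_d$, so that $\partial_jf_\eta=\eta_jh_\eta$.

For every $z\in P_d$ and all $i,j\in[\ell]$, the product rule gives

$$\delta_{ij}z=\partial_j(x_iz)-x_i\partial_jz=\sum_{\eta\in\Xi'}\kappa_\eta(x_iz)\,\eta_j\,h_\eta-\sum_{\xi\in\Xi}\xi_i\,(\partial_jz)(\xi)\,\lambda_\xi . \tag{5.2}$$

Choose $s_1,s_2$ with $s_1s_2\ge t$ and $s_1+s_2=\lceil2\sqrt t\,\rceil$. Place $\mathbf g_1,\dots,\mathbf g_t$ in distinct cells of an $s_1\times s_2$ array $(z_{pq})$ of polynomials, with zeros in the other cells. By appending zero columns, we may assume that $\sum_rL_r=\ell$. If column $i$ of $[\mathbf A_1,\dots,\mathbf A_t]$ belongs to $\mathbf A_r$, let $(\alpha(i),\beta(i))$ be the cell of $\mathbf g_r$.

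The tensor (5.1) is then obtained, by linear maps in the first two modes, from the $\ell\times\ell\times N_d$ tensor with fibers $\delta_{ij}z_{\alpha(i)\beta(j)}$. By (5.2), these fibers equal

$$\sum_{q,\eta}\kappa_\eta(x_iz_{\alpha(i)q})\cdot\big(\delta_{\beta(j),q}\,\eta_j\big)\cdot h_\eta\;-\;\sum_{p,\xi}\big(\delta_{\alpha(i),p}\,\xi_i\big)\cdot(\partial_jz_{p\beta(j)})(\xi)\cdot\lambda_\xi .$$

Each summand is a function of $i$, times a function of $j$, times a fixed polynomial. Hence $\mathcal X$ is carried by $s_2$ copies of each $h_\eta$ together with $s_1$ copies of each $\lambda_\xi$. This matrix does not depend on $\mathcal X$, and it has $s_2N_{d+1}+s_1N_d$ columns. ∎

It follows that for large $K$ the coupled rank is controlled by ordinary matrix ranks.

COROLLARY 5.2. *Fix $I$, $J$, and $t$. As $K\to\infty$, every collection of $I\times J\times K$ tensors whose $IJ\times K$ unfoldings have rank at most $t$ has coupled rank at most $(\lceil2\sqrt t\,\rceil+o(1))K$. If $\min(I,J)\ge t$, then some such collections have coupled rank greater than $(\sqrt t-2)K$.*

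*Proof.* A rank factorization of the unfolding gives (5.1) with $\ell=t\min(I,J)$. For the second statement, pad the tensors of Theorem 4.3 with zeros. ∎

## 6. Conclusion.

For tensors of rank at most $t$ that share a sufficiently large mode of dimension $K$, the largest coupled rank has order $K\sqrt t$. So does the largest number of terms in a unique coupled CPD. In this regime the range $K+t$ of the conditions in [15] can be extended by a factor of order $\sqrt t$, and by no more. Up to a factor $O(t^\varepsilon)$, the same ceiling applies once $K$ exceeds a suitable power of $t$. As $K\to\infty$, it also applies to sums of $t$ block terms of fixed size.

Two questions remain open. The first is the leading constant in (1.1), which lies between 1 and 2. By Corollary 4.4, a universal factor that improves on 2 must use terms in which both unshared vectors depend on the tensor. The second is the exponent of $\rho(K,K)$, which lies between $3/2$ and $1.81$.

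## REFERENCES

[1] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Natl. Acad. Sci. USA, 32 (1946), pp. 331–332.

[2] J. Blasiak, T. Church, H. Cohn, J. A. Grochow, E. Naslund, W. F. Sawin, and C. Umans, *On cap sets and the group-theoretic approach to matrix multiplication*, Discrete Anal., (2017), Paper No. 3.

[3] R. A. Borsoi, K. Usevich, D. Brie, and T. Adali, *Personalized Coupled Tensor Decomposition for Multimodal Data Fusion: Uniqueness and Algorithms*, arXiv:2412.01102, 2024.

[4] J. Buczyński and M. Michałek, *The Asymptotics of Maximal Rank of Three-Way Tensors*, arXiv:2611.34052, 2026.

[5] M. V. Catalisano, A. V. Geramita, and A. Gimigliano, *Ranks of tensors, secant varieties of Segre varieties and fat points*, Linear Algebra Appl., 355 (2002), pp. 263–285.

[6] L. Chiantini and G. Ottaviani, *On generic identifiability of 3-tensors of small rank*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1018–1037.

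[7] D. Coppersmith and S. Winograd, *Matrix multiplication via arithmetic progressions*, J. Symbolic Comput., 9 (1990), pp. 251–280.

[8] P. Flores, K. Usevich, and D. Brie, *Coupled Tensor Models for Probability Mass Function Estimation: Part II, Uniqueness of the Model*, arXiv:2509.04931, 2025.

[9] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci., 65 (2002), pp. 612–625.

[10] X.-F. Gong, Q.-H. Lin, F.-Y. Cong, and L. De Lathauwer, *Double Coupled Canonical Polyadic Decomposition for Joint Blind Source Separation*, arXiv:1612.09466.

[11] P. Hrubeš, *A subquadratic upper bound on sum-of-squares composition formulas*, in Proceedings of the 39th Computational Complexity Conference, 2024.

[12] T. Karam, *The Interplay between Bounded Ranks of Tensors Arising from Partitions*, arXiv:2310.11356, 2023.

[13] G. Kempf and L. Ness, *The length of vectors in representation spaces*, in Algebraic Geometry, Lecture Notes in Math. 732, Springer, Berlin, 1979, pp. 233–243.

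[14] A. D. King, *Moduli of representations of finite dimensional algebras*, Quart. J. Math. Oxford Ser. (2), 45 (1994), pp. 515–530.

[15] M. Sørensen and L. De Lathauwer, *Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part I: Uniqueness*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 496–522.

[16] M. Sørensen, I. Domanov, and L. De Lathauwer, *Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part II: Algorithms*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1015–1045.

[17] V. Strassen, *Rank and optimal computation of generic tensors*, Linear Algebra Appl., 52/53 (1983), pp. 645–685.

[18] *Sharp Two-Cut Trade-offs and Three-Cut Separations for Restricted Partition Rank*, arXiv:2612.31998, 2026.
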